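# Robust PTASes for Ordered Covering and Packing Objectives: A Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that jobs arrive at and depart from $m$ identical machines, and that moving a job costs its size. For the makespan, the minimum load, and sums of well-behaved convex functions of the loads, Skutella and Verschae gave a robust PTAS. This is a $(1+\varepsilon)$-competitive algorithm that pays at most $r(\varepsilon)$ times the total size of the arriving and departing jobs. We ask which objectives have this property.

We answer the question completely for ordered objectives, that is, sums of the sorted loads with monotone weights. A robust PTAS exists if and only if an explicit parameter of the weights stays bounded as $m$ grows. For example, the makespan has a robust PTAS, and so does the average of the larger half of the loads, but their sum has none. Neither has the ratio of maximum to minimum load. For a class of objectives containing this ratio and all monotone symmetric norms, we give an online algorithm whose cost is, up to a factor depending only on $\varepsilon$, at most the total size of the updates plus the cost of the best offline strategy. It follows that every monotone symmetric norm has a robust PTAS if jobs never depart.

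KEY WORDS: scheduling, reassignment costs, robustness, ordered norms, majorization

## 1 Introduction

A schedule assigns jobs with sizes $p_j>0$ to $m$ identical machines. Machine packing minimizes the largest load, and machine covering maximizes the smallest. Both are extreme cases of *ordered objectives*. Fix weights $w_1\ge\dots\ge w_m\ge w_{m+1}=0$ with sum 1. The packing objective, an ordered norm, gives weight $w_i$ to the $i$-th largest load. The covering objective, a generalized Gini welfare function, gives weight $w_i$ to the $i$-th smallest load.

Let $\mathrm{Top}_k$ and $\mathrm{Bot}_k$ denote the sums of the $k$ largest and the $k$ smallest entries of a vector. The numbers $\mu_k=k(w_k-w_{k+1})$ form a probability distribution on the ranks $1,\dots,m$, and the two objectives are
$$\min\ F_\mu(\ell)=\sum_k\mu_k\frac{\mathrm{Top}_k(\ell)}k,\qquad \max\ G_\mu(\ell)=\sum_k\mu_k\frac{\mathrm{Bot}_k(\ell)}k .$$

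**Proportional reassignment cost.** The system starts empty, and each *update* adds or removes one job. After each update the algorithm must present a schedule. Placing a new job is free, and reassigning job $j$ costs $p_j$. The *volume* $U$ of a sequence of updates is the total size of the jobs added plus that of the jobs removed.

An algorithm is $\alpha$-competitive if each of its schedules is within a factor $\alpha$ of the current optimum. It has *reassignment factor* $r$ if its cost never exceeds $rU$. A *robust PTAS* is a family of polynomial-time $(1+\varepsilon)$-competitive algorithms whose reassignment factor does not depend on $m$.

**Related work.** Constant competitive ratios in this model are due to Westbrook [15] and to Andrews, Goemans, and Zhang [2]. Sanders, Sivadasan, and Skutella [13] gave a robust PTAS for the makespan without departures, even when the budget of an update cannot be saved. Skutella and Verschae [14] obtained reassignment factor $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ for packing and covering with departures. They also handled the separable convex objectives of Alon et al. [1]. Deppert et al. [5] recently proved that exponential dependence on $1/\varepsilon$ is necessary in the model of [13]. Alternating between their two instances gives the same conclusion in ours.

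If the budget cannot be saved, machine covering has no robust PTAS [14, 8], and neither does scheduling with cardinality constraints [7]. For covering, amortization removes the obstacle. We know of no earlier load objective on identical machines for which it was shown to fail, and of no earlier treatment of general ordered objectives in this model. Offline, every monotone symmetric norm has a PTAS on identical machines [11].

**Our Contribution.** Ranks close to $m$ hardly matter, since $\mathrm{Top}_m$ is the same for all schedules. We therefore put $\nu_k=(1-k/m)\mu_k$. For $\delta>0$, define
$$\rho_\delta(\mu)=\max\Bigl(\{1\}\cup\bigl\{\,b/a:\ a,b\in\mathbb Z_{>0},\ \nu([1,a])\ge\delta,\ \nu([b,2b))\ge\delta\,\bigr\}\Bigr).$$
The two conditions are not symmetric. The weight on small ranks may be spread out, while the weight on large ranks must lie within a factor 2. We prove the following.

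(i) For both $F_\mu$ and $G_\mu$, ratio $1+10^{-6}\delta^4$ requires reassignment factor at least $\delta\rho_\delta/4000-1$ (Theorem 1). Ratio $1+\varepsilon$ can be attained with factor $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\rho_{c\varepsilon^3}$, for an absolute constant $c>0$ (Theorem 3). Hence a robust PTAS exists exactly when $\rho_\delta$ stays bounded in $m$ for every $\delta$.

(ii) Covering and packing cannot be made robust together. For the quotient of maximum and minimum load, every competitive ratio below $(1+\sqrt{31})/6\approx1.0946$ requires reassignment factor $\Omega(m)$ (Theorem 2).

(iii) For all *regular* objectives, which include monotone symmetric norms and the quotient in (ii), a robust PTAS exists whenever an algorithm that knows the future can achieve the same guarantees (Theorem 4). Without departures, this gives a robust PTAS for every monotone symmetric norm (Corollary 2).

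The main structural insight concerns the lexicographically optimal rounded schedule of [14]. For every threshold, it has at most a constant times as many machines above the threshold as any other schedule. It is therefore nearly optimal for $\mathrm{Top}_k$ except on boundedly many dyadic ranges of $k$. Moreover, its $b$ largest loads can be made as good as those of any given schedule by changing $O_\varepsilon(b)$ machines.

**Organization of the paper.** Section 2 contains the lower bounds. Section 3 reduces the problem to rounded instances, and Section 4 studies their structure. Section 5 completes the characterization. Sections 6 and 7 treat general objectives and inputs without departures.

## 2 A lower bound on the reassignment factor

A schedule $S$ *majorizes* a schedule $S'$ of the same jobs if $\mathrm{Top}_k(S)\ge\mathrm{Top}_k(S')$ for all $k$. Equivalently, $\mathrm{Bot}_k(S)\le \mathrm{Bot}_k(S')$ for all $k$. A move or swap between machines of loads $\ell>\ell'$ is *improving* if it transfers a net amount strictly between $0$ and $\ell-\ell'$. The result is majorized by the original schedule and has a smaller sum of squared loads. Thus every schedule majorizes one without improving moves or swaps.

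Let $4<s<5$ and $m\ge3t$. Take $3t$ jobs of size 2, $2t$ jobs of size 3, and $m-2t$ *anchors* of size at least $s$. Among the anchors, $t$ designated ones have size exactly $s$. For $0\le j\le t$, let $S(j)$ consist of

- $j$ triples of machines $\{s,2\},\{3,2\},\{3,2\}$,
- $t-j$ triples of machines $\{s\},\{3,3\},\{2,2,2\}$,
- one machine for each remaining anchor.

We recall a single such triple, with $s=13/3$, from the work of Alon et al. [1], where it shows that different norms can have different optimal schedules.

**Lemma 1.** *Every schedule of this instance majorizes some $S(j)$.*

*Proof.* We may assume that no move or swap is improving. At least $3t$ machines hold no undesignated anchor, and their total load is at most $t(s+12)<18t$. So some load is below 6, and no machine of load at least 8 holds a 2.

Suppose that an anchor shares its machine with another job of size $q\ge3$. Exactly $m$ jobs have size at least 3, so some machine holds only 2s, and at most three of them. Swapping $q$ with one of these is improving, as is moving $q$ if that machine is empty. Hence every anchor is alone or has a single 2 with it. Let $j$ be the number of anchors of the second kind.

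The other $2t$ machines have integral loads with sum $12t-2j$. If $j>t$, one of them has load at most 4, and moving a 2 there from an anchor is improving. So $j\le t$. If an anchor larger than $s$ had a 2, some designated anchor would be alone, and moving the 2 to it would be improving. The anchor machines therefore have the same loads as in $S(j)$. The other loads majorize the balanced integral vector with their sum, which has $2t-2j$ entries 6 and $2j$ entries 5. ∎

**Theorem 1.** *Let $0<\delta\le1$ and $\varepsilon=10^{-6}\delta^4$. For $F_\mu$ and for $G_\mu$, every $(1+\varepsilon)$-competitive algorithm has reassignment factor at least $\delta\rho_\delta(\mu)/4000-1$, even if it knows the input in advance.*

*Proof.* Let $a,b$ attain $\rho_\delta$. We may assume $\delta b\ge4000a$. Put $t=\lfloor\delta b/20\rfloor$, so that $t\ge200a$ and $t\ge\delta b/21$. We first treat $F_\mu$.

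*The instances.* The ranks above $m-t$ have $\nu$-mass at most $t/m\le\delta/20$. Cover $[b,2b)$ by at most $43/\delta$ intervals of length $t/2$. One of them contains a set $\mathcal K\subseteq[b,2b)$ of ranks, all at most $m-t$, with $\mu(\mathcal K)\ge\delta^2/86$. Fix $M\in\mathcal K$.

Let $s=4+\eta$, with $\eta$ chosen below. Instance $I_0$ has $M-2t$ anchors of size 6 and $m-M$ anchors of size $s$. Instance $I_1$ replaces $a$ anchors of size 6 by anchors of size $6+\eta$. Put $a_0=0$ and $a_1=a$. In $I_i$, the schedule $S_i(j)$ has loads $6+\eta,\ 6,\ 5,\ 4+\eta$ with multiplicities $a_i+j,\ M-a_i-2j,\ 2j,\ m-M-j$. Hence
$$\mathrm{Top}_k(S_i(j))=(4+\eta)k+(1-\eta)\min\{k,M+j\}+\min\{k,M-j\}+\eta\min\{k,a_i+j\}.\tag{1}$$

*Their values.* By (1), $g_i(j):=F_\mu(S_i(j))$ is concave in $j$. Let $\psi(n)=\sum_k\mu_k\min\{k,n\}/k$. Then $g_i(t)-g_i(0)=\eta P_i-B$, where
$$B=2\psi(M)-\psi(M+t)-\psi(M-t)=\sum_k\mu_k\frac{(t-|k-M|)^+}{k},$$
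$$P_i=\bigl[\psi(a_i+t)-\psi(a_i)\bigr]-\bigl[\psi(M+t)-\psi(M)\bigr]\in[0,1].$$
We have $B\le t/(M-t)\le\delta/19$ and $B\ge\mu(\mathcal K)\,t/(4b)\ge\delta^3/7224$. Since $t\ge a$,
$$P_0-P_1=\psi(a)+\psi(t)-\psi(a+t)\ge\mu([1,a])\ge\delta .$$
Choose $\eta=2B/(P_0+P_1)$, which lies in $(0,1/8)$. Then
$$g_0(t)-g_0(0)=g_1(0)-g_1(t)=B\,\frac{P_0-P_1}{P_0+P_1}\ge\frac{\delta^4}{14448}\ge56\varepsilon .\tag{2}$$

*Good schedules are far apart.* Let $T_i$ be a $(1+\varepsilon)$-approximate schedule for $I_i$, and let it majorize $S_i(j_i)$. The optimum is at most 7, so $T_i$ has additive error at most $7\varepsilon$. Concavity and (2) give $j_0\le t/8$ and $j_1\ge7t/8$.

The difference $F_\mu(T_1)-g_1(j_1)$ is at most $7\varepsilon$, and every rank contributes a non-negative amount to it. So some $k\in\mathcal K$ satisfies
$$\mathrm{Top}_k(T_1)-\mathrm{Top}_k(S_1(j_1))\le 14\varepsilon b/\mu(\mathcal K)\le t/16 .$$
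For this $k$ we have $|k-M|\le t/2$ and $k\ge a+t$. Thus (1) yields
$$\mathrm{Top}_k(S_0(j_0))-\mathrm{Top}_k(S_1(j_1))\ge (j_1-|k-M|)^+-(j_0-|k-M|)^+-\eta(a+t)\ge\frac{3t}8-\frac{a+t}8 .$$
Altogether, $\mathrm{Top}_k(T_0)-\mathrm{Top}_k(T_1)\ge t/6$.

Adding, removing, or reassigning a job changes $\mathrm{Top}_k$ by at most its size. A switch between $I_0$ and $I_1$ has volume at most $13a$, so it costs at least $t/6-13a\ge t/10$. Repeating the switch indefinitely forces reassignment factor at least $t/(130a)\ge\delta b/(2730a)$.

*Covering.* Take $s=5-\eta$. Besides the designated anchors, give $I_i$ exactly $a_i$ anchors of size $s$, $M-2t-a_i$ of size 5, and $m-M-t$ of size $7-\eta$. The loads of $S(t-j)$ are then 11 minus the loads of $S_i(j)$ above. The reflection $\ell\mapsto11-\ell$ preserves majorization, and $G_\mu(\ell)=11-F_\mu(11-\ell)$. The same argument therefore applies to the reflected load vectors. ∎

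**Theorem 2.** *For minimizing $\ell_{\max}/\ell_{\min}$ on $m=3t+1$ machines, every competitive ratio below $(1+\sqrt{31})/6$ requires reassignment factor at least $(t-1)/23$, even if the input is known in advance.*

*Proof.* Let $s=\sqrt{31}-1$, so that $6/s=(s+2)/5$. Take $t$ jobs of size $s$, $2t$ of size 3, and $3t$ of size 2. One further job has size $s$ in $I_0$ and size $s+2$ in $I_1$. The schedules $S(0)$ for $I_0$ and $S(t)$ for $I_1$ have value $6/s$. So the algorithm's value is below $(s+2)/s$ on both instances.

Instance $I_0$ has fewer than $2m$ jobs, so $\ell_{\min}\le s$. Hence $\ell_{\max}<s+2$, and every job of size $s$ is alone. In $I_1$ we have $\ell_{\max}\ge s+2$. Hence $\ell_{\min}>s$, and no job of size $s$ is alone.

When passing from $I_0$ to $I_1$, the new job gives company to at most one of the $t$ permanent jobs of size $s$. Each reassigned job accounts for at most two more. So the cost is at least $t-1$, whereas a round trip has volume less than 23. ∎

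## 3 A stable rounding of the instance

This section adapts the stable average and the rounding of [14]. Let $1/\varepsilon\ge1000$ be an integer.

### 3.1 Phases

Let $W(J)$ be the total size of all but the $m$ largest jobs of $J$, with ties broken in a fixed order. An update changes $W$ by at most its volume. A *phase* starts with an instance $J^0$ and lasts while the volume of the subsequent updates is at most $W_0/4$, where $W_0=W(J^0)$. The update that exceeds this bound produces the first instance of the next phase. The values $W_0$ of all phases sum to at most $5U$.

If $W_0=0$, the phase has a single instance, and we give each job its own machine. Every schedule majorizes this one.

Assume now $W_0>0$, and let $\chi_J(t)=\sum_{j\in J}\min\{p_j,t\}-mt$. The largest zero of $\chi_{J^0}$ is the stable average of $J^0$. Within the phase we measure sizes and costs in this unit, so that the zero is 1.

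**Lemma 2.** *For every instance $J$ of the phase, a schedule without improving moves has minimum load in $[1/8,2)$. Its machines with several jobs have load below 4.*

*Proof.* Let $n_>$ be the number of jobs of $J^0$ larger than 1. Then $n_><m$, and the other jobs have total size $m-n_>\ge W_0$. Hence $\chi_{J^0}(2)\le-W_0$ and $\chi_J(2)<0$, so every schedule has a load below 2.

For $j\in J^0$ put $q_j=\min\{p_j,1\}$, so that $\sum_jq_j=m$. Then $\chi_{J^0}(1/4)$ is the sum of the terms $3q_j/4$ over $q_j\le1/4$ and $(1-q_j)/4$ over $q_j>1/4$. The $m$ largest jobs satisfy $\sum(1-q_j)=W_0$, and the others satisfy $\sum q_j=W_0$. Either all of the former exceed $1/4$ or none of the latter does. So $\chi_{J^0}(1/4)\ge W_0/4$ and $\chi_J(1/4)\ge0$.

Without improving moves, a machine with several jobs has load at most $2\ell_{\min}<4$. If $\ell_{\min}<1/8$, each machine would contribute at most $1/4$ to $\sum_j\min\{p_j,1/4\}$, and one would contribute less. This contradicts $\chi_J(1/4)\ge0$. ∎

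### 3.2 Rounded schedules

Jobs of size at least 6 are *huge* and are rounded to 6. Jobs of size in $(\varepsilon,6)$ are *big* and are rounded down to the form $\varepsilon(1+\varepsilon)^i$. The remaining jobs are *small*. If their total size is $V$, we represent them by $n_0$ placeholders of size $\varepsilon$. We set $n_0$ to the integer nearest to $V/\varepsilon$ at the start of the phase and whenever $|V-\varepsilon n_0|\ge\varepsilon$.

The rounded instance is a vector $n\in\mathbb Z_{\ge0}^d$ of multiplicities, with $d=O(\varepsilon^{-1}\log(1/\varepsilon))$. Let $\Delta_\tau$ be the $\ell_1$-norm of its change at update $\tau$. Over a phase, $\sum_\tau\Delta_\tau$ is $O(1/\varepsilon)$ times the volume of the updates.

A *configuration* is a multiset of rounded jobs of total size in $[1/16,6]$. Its *level* $\lambda$ is this size divided by $\varepsilon$ and rounded down, so $0\le\lambda\le L:=6/\varepsilon$. A *rounded schedule* $x=(x_1,\dots,x_m)$ partitions the rounded instance into $m$ configurations, and $\lambda(x)$ is its vector of levels. Up to the order of the machines, all rounded schedules can be enumerated in polynomial time for fixed $\varepsilon$.

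The *ideal load* of a machine is the true size of its huge job if it has one, and $\varepsilon\lambda$ otherwise. Write $\hat\ell(x)$ for the vector of ideal loads. Huge jobs have the highest level, so
$$\mathrm{Top}_k(\hat\ell(x))-\varepsilon\mathrm{Top}_k(\lambda(x))\quad\text{and}\quad\mathrm{Bot}_k(\hat\ell(x))-\varepsilon\mathrm{Bot}_k(\lambda(x))\quad\text{do not depend on }x.\tag{3}$$

A *realization* of $x$ is a real schedule that places the big and huge jobs according to $x$ and keeps huge jobs alone. In addition, the small jobs on each machine must have total size within $3\varepsilon$ of that of its placeholders. The loads of a realization are within $10\varepsilon$ of the ideal loads, and both are at least $1/25$. An error of $O(\varepsilon)$ per machine is therefore a relative error of $O(\varepsilon)$. Machines without a huge job have load at most $6+9\varepsilon$.

**Lemma 3.** *Every schedule majorizes a schedule $S'$ in which huge jobs are alone, the other loads are below 6, and all loads are within $10\varepsilon$ of $\hat\ell(y)$ for some rounded schedule $y$.*

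*Proof.* Take $S'$ without improving moves and apply Lemma 2. Give a machine with small jobs of total size $V_i$ either $\lfloor V_i/\varepsilon\rfloor$ or $\lceil V_i/\varepsilon\rceil$ placeholders. The total can be made equal to $n_0$, since $|V/\varepsilon-n_0|<1$. All rounded loads then lie in $[1/16,6]$. ∎

**Lemma 4.** *Suppose that rounded schedules are chosen online. Their realizations can be maintained at total cost $O(U/\varepsilon)$, plus $O(1)$ for each machine whose configuration changes within a phase. Any step within a phase may instead be charged $O(W_0)$.*

*Proof.* For a machine without a huge job, let $\xi_i$ be the size of its small jobs minus that of its placeholders. Then $|\sum_i\xi_i|<\varepsilon$. A realization built from scratch can have $|\xi_i|\le2\varepsilon$ for all $i$: fill the machines in order, keeping the partial sums of the $\xi_i$ in $(-\varepsilon,\varepsilon)$.

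*Local changes.* Suppose that $q$ configurations change. After renaming machines, we need to refill only $q$ machines, and possibly also that of a departing big or huge job. No remaining huge job moves. We put displaced and arriving small jobs on any machine without a huge job.

Next, while some $\xi_i>3\varepsilon$, move a small job from $i$ to a machine with negative $\xi$. Then, while some $\xi_i<-3\varepsilon$, move a small job to $i$ from a machine with positive $\xi$. Each job moves at most twice. Each move lowers the potential $\sum_i(|\xi_i|-2\varepsilon)^+$ by at least its cost. The potential rises only by the volume of small updates and by $O(1)$ per refilled machine.

*Rebuilding.* Call a schedule *spread* if the $m$ largest jobs are on distinct machines. In a realization for $J$, at most $25W(J)$ machines have none of these jobs. It can therefore be made spread by moving at most $25W(J)$ jobs, each of size at most 6.

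A spread schedule can be kept spread during an update at cost at most $W(J)$. Up to renaming machines, two spread schedules for the resulting instance $J'$ differ by at most $W(J')$. So we can pass from any realization for $J$ to any realization for $J'$ at cost $O(W(J)+W(J'))$. Within a phase this is $O(W_0)$. Between phases it is proportional to the volume of the phase that ends, including its terminating update. ∎

## 4 The structure of lexicographically optimal schedules

### 4.1 Exchanging groups of machines

We use the Steinitz lemma in the form of [9]: vectors in $\mathbb R^D$ of norm at most $L$ and with sum zero can be ordered so that every partial sum has norm at most $DL$. Its use in integer programming follows [6].

Consider a minimal zero-sum family of integral vectors of maximum norm at most $L$. Its partial sums in this order are distinct, so it has at most $(2DL+1)^D$ members. Fix $D=d+2L+2$, the largest dimension that we need, and put
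$$C=(2DL+1)^D=2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}.$$
Every zero-sum family of such vectors splits into zero-sum subfamilies of size at most $C$.

**Lemma 5.** *Let $x$ and $y$ be rounded schedules for $n$ and $n'$. The machines can be partitioned into groups of size at most $C$ such that, on all but at most $\|n-n'\|_1$ groups, $x$ and $y$ use the same multiset of rounded jobs.*

*Proof.* Add $\|n-n'\|_1$ signed unit vectors to the vectors $x_i-y_i\in\mathbb Z^d$ to make their sum zero, and split the family. The exceptional groups are those containing an added vector. ∎

The next lemma is the sensitivity statement used in [13, 14].

**Lemma 6.** *Let $\varphi$ be a real function on configurations, and let $x$ minimize $\sum_i\varphi(x_i)$ for $n$. If $n'$ has a rounded schedule, then some minimizer for $n'$ differs from $x$ on at most $C\|n-n'\|_1$ machines.*

*Proof.* Apply Lemma 5 to $x$ and a minimizer $y$ for $n'$. On each non-exceptional group the two costs are equal, since otherwise $x$ or $y$ could be improved. Use $x$ on these groups and $y$ on the others. ∎

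With $\varphi=0$, this shows that any rounded schedule can be repaired by changing at most $C\|n-n'\|_1$ machines.

### 4.2 Correcting the largest loads

Call $x$ *lexicographically optimal* if it minimizes $\sum_i(m+1)^{\lambda(x_i)}$. Let $N_u(x)$ be the number of machines of level at least $u$.

**Lemma 7.** *Let $x$ be lexicographically optimal, let $y$ be any rounded schedule of the same instance, and let $1\le b\le m$.*

*(a) $N_u(x)\le CN_u(y)$ for all $u$.*

*(b) There is a rounded schedule $z$ that differs from $x$ on at most $C^2b$ machines and satisfies*
$$\mathrm{Top}_k(\lambda(z))\le\mathrm{Top}_k(\lambda(y))\ \text{ for }k\le b,\qquad N_u(z)\le(C+1)N_u(y)\ \text{ for all }u.$$

*Proof.* Take the groups of Lemma 5. If $x$ reaches level $u$ or higher in a group, so does $y$, because otherwise using $y$ on this group would improve $x$. This proves (a).

Let $u^*$ be the $b$-th largest level of $y$. By (a), fewer than $Cb$ machines of $x$ have level above $u^*$. Let $z$ equal $y$ on the groups containing these machines, and $x$ elsewhere. Every machine of $z$ above level $u^*$ comes from $y$. So for $k\le b$, the $k$-th largest level of $z$ is at most that of $y$. Finally, $N_u(z)\le N_u(x)+N_u(y)$. ∎

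## 5 Maintaining schedules for an ordered objective

We describe the algorithm for $F_\mu$. For $G_\mu$, replace each level $\lambda$ by $L-\lambda$ in Section 4.2 and in this section.

Let $\delta=\varepsilon^3$ and $\rho=\rho_\delta(\mu)$. Let $a$ be the least rank with $\nu([1,a])\ge\delta$, or $m$ if there is none. Put $b=\min\{m,\lfloor\rho a\rfloor\}$. Then
$$\nu([1,a))<\delta,\qquad \nu([k,2k))<\delta\quad\text{for all integers }k>b.\tag{4}$$
Define $\Phi(x)=\sum_{k\ge a}\mu_k\mathrm{Top}_k(\lambda(x))/k$.

For two rounded schedules of one instance, the sums of the levels differ by at most $m$. Their values of $\mathrm{Top}_k(\lambda)/k$ therefore differ by at most $2+2L(1-k/m)$. To see this, use the bound $L$ for $k\le m/2$, and write $\mathrm{Top}_k=\mathrm{Top}_m-\mathrm{Bot}_{m-k}$ otherwise. Consequently:

(∗) A set of ranks of $\nu$-mass below $\delta$ contributes $O(1)$ to the difference of the sums $\sum_k\mu_k\mathrm{Top}_k(\lambda)/k$ of the two schedules.

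**Lemma 8.** *The schedule $z$ of Lemma 7(b) satisfies $\Phi(z)\le\Phi(y)+O(1)$.*

*Proof.* Ranks $k\le b$ contribute at most zero to $\Phi(z)-\Phi(y)$. Ranks $k>\max\{b,m/2\}$ contribute $O(1)$ by (4) and (∗). Divide the remaining ranks into dyadic blocks starting at $b+1$. On these ranks $\mu_k\le2\nu_k$, so each block has $\mu$-mass at most $2\delta$.

We have $\mathrm{Top}_k(\lambda(z))=\sum_{u=1}^L\min\{k,N_u(z)\}$, and likewise for $y$. Fix $u$ and put $N=N_u(y)$. The quantity
$$\bigl(\min\{k,N_u(z)\}-\min\{k,N\}\bigr)/k$$
is at most 0 for $k\le N$, and at most $\min\{1,(C+1)N/k\}$ for $k>N$. Its maxima over the blocks thus sum to $O(\log C)$. Summing over $u$ gives a contribution of $O(L\delta\log C)=O(1)$. ∎

In each phase we run the following algorithm and realize the schedule $z$.

ORDERED PTAS

1. Maintain an auxiliary lexicographically optimal schedule $x$ by Lemma 6.
2. At the start of the phase, and whenever the sum of the $\Delta_\tau$ since the last execution of this step exceeds $\varepsilon a/C$, compute a minimizer $y$ of $\Phi$. Let $z$ be the schedule of Lemma 7(b).
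3. At all other updates, repair $z$ by changing at most $C\Delta_\tau$ machines.

**Theorem 3.** *There is an absolute constant $c>0$ such that $F_\mu$ and $G_\mu$ have $(1+\varepsilon)$-competitive algorithms with reassignment factor $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\rho_{c\varepsilon^3}(\mu)$. Their running time is polynomial for fixed $\varepsilon$.*

*Proof.* Changing $q$ machines changes $\Phi$ by at most $Lq/a$. Between executions of Step 2, the schedule $z$ changes on at most $\varepsilon a$ machines. Likewise, every rounded schedule of the current instance is within $\varepsilon a$ machines of one for the instance at the last execution. By Lemma 8, $z$ therefore always minimizes $\Phi$ up to an additive $O(1)$.

By (∗), the ranks below $a$ add a further $O(1)$. By (3), $\hat\ell(z)$ is within $O(\varepsilon)$ of the best ideal objective value. Lemma 3 and the lower bound $1/25$ on the loads give competitive ratio $1+O(\varepsilon)$.

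Consider an execution of Step 2 after a total change $\Delta>\varepsilon a/C$. The new $z$ is within $C^2b$ machines of the current $x$. The previous execution produced a schedule within $C^2b$ machines of the $x$ of that time. Since then, both $x$ and $z$ have changed on at most $C\Delta$ machines. So this step changes at most $2C^2b+2C\Delta=O(C^3\rho/\varepsilon)\,\Delta$ machines.

Lemma 4 now gives reassignment factor $O(C^3\rho/\varepsilon^2)$, and it remains to rescale $\varepsilon$. All required schedules and groups can be found by enumeration. ∎

**Corollary 1.** *A family of ordered packing or covering objectives, with one distribution $\mu^{(m)}$ for each $m$, admits a robust PTAS if and only if $\sup_m\rho_\delta(\mu^{(m)})<\infty$ for every $\delta>0$.*

The following examples hold equally for covering.

- A single $\mathrm{Top}_k$ has $\rho_\delta=1$. It has a robust PTAS whose reassignment factor is independent of $k$.
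- For $\mathrm{Top}_1+\mathrm{Top}_k/k$ with $2\le k\le m/2$, we have $\rho_\delta=k$ when $\delta\le1/4$. For each sufficiently small fixed $\varepsilon$, the best reassignment factor grows as $\Theta(k)$.
- Weights $w_i\propto i^{-\theta}$ admit a robust PTAS for every fixed $\theta\ge0$. In the definition of $\rho_\delta$, we have $a=\Omega(m)$ if $\theta<1$ and $b=O(1)$ if $\theta>1$. If $\theta=1$, every range $[b,2b)$ has $\nu$-mass $O(1/\log m)$.
- Adding the makespan to the objective with $\theta=1$ preserves the robust PTAS. Adding the average of the larger half of the loads destroys it.

## 6 General objectives

Say that $\ell'$ *$\varepsilon$-dominates* $\ell$ if, for all $k$,
$$\mathrm{Top}_k(\ell')\le(1+\varepsilon)\mathrm{Top}_k(\ell)\quad\text{and}\quad\mathrm{Bot}_k(\ell')\ge\mathrm{Bot}_k(\ell)/(1+\varepsilon).$$
An objective $F:\mathbb R^m_{\ge0}\to[0,\infty]$, to be minimized, is *regular* if this implies $F(\ell')\le(1+\varepsilon)^2F(\ell)$, for every $\varepsilon\ge0$. We assume access to its values.

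Non-decreasing symmetric convex functions are monotone in the sums $\mathrm{Top}_k$, and non-decreasing symmetric concave functions are monotone in the sums $\mathrm{Bot}_k$ [12, Chapter 3]. Hence monotone symmetric norms are regular. So are the reciprocals of non-decreasing, symmetric, concave, homogeneous welfare functions, and the quotients of a norm by such a function.

### 6.1 A constant number of profiles

For $u=0,\dots,L$, define the *criteria*
$$e_u(x)=\sum_i(\lambda(x_i)-u)^+,\qquad \bar e_u(x)=\sum_i(u-\lambda(x_i))^+.$$
Collect them in a vector $f(x)$ of dimension $R=2L+2$. We will choose upper bounds on $f$ from a list whose length is independent of $m$. The idea of serving many objectives by a short list of solutions appears in [10], whose bound for general problems is polynomial in $m^{1/\varepsilon}$.

For an interval $I$ of levels, possibly empty, let $Z_I$ be the least number of machines with level outside $I$ in any rounded schedule. By Lemma 6, an update changes $Z_I$ by at most $C\Delta_\tau$.

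The *lazy copy* of a sequence $q_\tau\ge0$ is set to $(1+\varepsilon)q_\tau$ initially and whenever it leaves $[q_\tau,(1+\varepsilon)^2q_\tau]$. Between resets, $q$ changes by a factor exceeding $1+\varepsilon$. So the old and new values at all resets sum to $O(1/\varepsilon)\sum_\tau|q_\tau-q_{\tau-1}|$.

Let $\tilde Z_I$ be the lazy copy of $Z_I$, and put $\Lambda=2CLR/\varepsilon$. The *grid* consists of 0 and the numbers $\lfloor\theta\tilde Z_I\rfloor$, where $\theta$ ranges over the powers of $1+\varepsilon$ in $[1/(4R\Lambda),2CL]$. Let $\gamma(q)$ be the largest grid value that is at most $q$.

A *profile* $\sigma$ selects, for each criterion, either 0 or a pair $(I,\theta)$. At time $\tau$ it yields a vector $\pi_\tau(\sigma)$ of grid values. There are $K=2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ profiles.

**Lemma 9.** *If $f(y)\le v$ for a rounded schedule $y$, then some rounded schedule $z$ satisfies $f_r(z)\le\gamma((1+\varepsilon)^2v_r)$ for all $r$.*

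*Proof.* Number the criteria so that $f_1(y)\le\dots\le f_R(y)$. Let $Q_r=\{r':f_{r'}(y)\le\Lambda f_r(y)\}$, which contains $1,\dots,r$. The levels contributing to no criterion in $Q_r$ form an interval $I_r$. The schedule $y$ shows that $Z_{I_r}\le R\Lambda f_r(y)$.

Start with $z=y$. For $r=1,\dots,R$, apply Lemma 5 to $z$ and a schedule $x$ attaining $Z_{I_r}$. Replace $z$ by $x$ on each group in which $z$ contributes to $f_r$ and all levels of $x$ lie in $I_r$.

At most $f_r(z)$ groups are replaced, and no criterion in $Q_r$ increases. Inductively $f_r(z)\le2f_r(y)$, so any other criterion $r'$ increases by at most $2CLf_r(y)\le\varepsilon f_{r'}(y)/R$. Hence $f(z)\le(1+\varepsilon)f(y)$ throughout. After round $r$, at most $Z_{I_r}$ groups contribute to $f_r$, and later rounds do not increase it. In the end,
$$f_r(z)\le q_r:=\min\{(1+\varepsilon)f_r(y),\ CL\,Z_{I_r}\}.$$
If $q_r=0$ we are done. Otherwise $q_r/\tilde Z_{I_r}\in[1/(2R\Lambda),CL]$, so the grid has a value between $\lfloor q_r\rfloor$ and $(1+\varepsilon)q_r$. ∎

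We must also compare with real schedules that need not be balanced. For a load vector put $E_t=\sum_i(\ell_i-t)^+$ and $\bar E_t=\sum_i(t-\ell_i)^+$. Both are monotone under majorization. Moreover, $\mathrm{Top}_k=\min_t(kt+E_t)$ and $\mathrm{Bot}_k=\max_t(kt-\bar E_t)$, attained at the $k$-th largest and the $k$-th smallest load, respectively.

Let $h=\sum_j(p_j-6)^+$. For a real schedule $S$, define a vector $v(S)$ with entries
$$\bigl(E_{\varepsilon(u-10)}(S)-h\bigr)/\varepsilon\ \text{ for }e_u,\qquad \bar E_{\varepsilon(u+10)}(S)/\varepsilon\ \text{ for }\bar e_u .$$
Adding, removing, or reassigning job $j$ changes each entry by $O(p_j/\varepsilon)$.

**Lemma 10.** *Some rounded schedule $y$ satisfies $f(y)\le v(S)$. If $f(z)\le(1+\varepsilon)^4v(S)$, then $\hat\ell(z)$ $O(\varepsilon)$-dominates the load vector of $S$.*

*Proof.* The pair $S',y$ of Lemma 3 satisfies $f(y)\le v(S')\le v(S)$.

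For the second claim, we first show that $E_t(\hat\ell(z))\le(1+\varepsilon)^4E_{t-11\varepsilon}(S)$ for all $t\ge0$. For $t\ge6$, the left side is $\sum_j(p_j-t)^+\le E_t(S)$. For $t<6$, it is at most $\varepsilon e_{\lfloor t/\varepsilon\rfloor}(z)+h$, and the assumption applies. It follows that
$$\mathrm{Top}_k(\hat\ell(z))\le(1+\varepsilon)^4\mathrm{Top}_k(S)+11\varepsilon k .$$

Now let $t$ be the $k$-th smallest load of $S$. If $t\ge6+9\varepsilon$, a realization of $z$ has $E_t\le E_t(S)$. It has the same total load as $S$, so $\bar E_t\le\bar E_t(S)$ and its $\mathrm{Bot}_k$ is at least $\mathrm{Bot}_k(S)$. If $t<10\varepsilon$, then $\mathrm{Bot}_k(S)\le10\varepsilon k$. Otherwise take $u=\lfloor t/\varepsilon\rfloor-10$, which lies in $[0,L]$. Since $\bar E_t(S)\le7k$,
$$\mathrm{Bot}_k(\hat\ell(z))\ge k\varepsilon u-\varepsilon\bar e_u(z)\ge k(t-11\varepsilon)-(1+\varepsilon)^4\bar E_t(S)\ge\mathrm{Bot}_k(S)-O(\varepsilon k).$$
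In every case the additive error is $O(\varepsilon k)$, and ideal loads are at least $1/25$. ∎

**Lemma 11.** *Let $\pi,\pi'$ be integral vectors. Let $z$ and $y$ be rounded schedules for $n$ and $n'$ with $f(z)\le\pi$ and $f(y)\le\pi'$. Then some rounded schedule $z'$ for $n'$ has $f(z')\le\pi'$ and differs from $z$ on at most $C(\|n-n'\|_1+\|\pi-\pi'\|_1)$ machines.*

*Proof.* Extend each configuration by its contributions to the $R$ criteria. Add the minimum number of signed unit vectors that makes the family of differences $z_i-y_i$ sum to zero. Mark all added vectors in job coordinates. In criterion $r$, mark $(f_r(z)-\pi'_r)^+$ of the negative unit vectors. At most $\pi'_r-f_r(y)$ negative ones remain unmarked.

Split the family into zero-sum subfamilies of size at most $C$. Use $y$ on those with a marked vector and $z$ on the others. The result schedules $n'$, and its criterion $r$ exceeds $f_r(y)$ by at most $\pi'_r-f_r(y)$. ∎

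### 6.2 Choosing a profile online

**Theorem 4.** *Let $F$ be regular, $\alpha\ge1$, and $\varepsilon>0$. There is a deterministic $(1+\varepsilon)\alpha$-competitive online algorithm, polynomial for fixed $\varepsilon$, whose cost on every input is at most*
$$2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\,(U+\mathrm{OFF}_\alpha).$$
*Here $\mathrm{OFF}_\alpha$ is the least cost of any sequence of $\alpha$-approximate schedules for that input.*

*Proof.* Fix a phase with times $0,\dots,T$. Let $F^*_\tau$ be the least value of $F(\hat\ell(z))$ at time $\tau$. It is within a factor $1+O(\varepsilon)$ of the true optimum.

Call a profile $\sigma$ *acceptable* if some rounded schedule satisfies $f(z)\le\pi_\tau(\sigma)$, and every such schedule has $F(\hat\ell(z))\le(1+c_1\varepsilon)\alpha F^*_\tau$. Here $c_1$ is a sufficiently large absolute constant. Acceptability can be tested by enumeration. Define
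$$\mathrm{dist}_\tau(\sigma,\sigma')=\min\{W_0,\|\pi_\tau(\sigma)-\pi_\tau(\sigma')\|_1\},\qquad\beta_\tau=2\max_\sigma\|\pi_\tau(\sigma)-\pi_{\tau-1}(\sigma)\|_1 .$$
Distances change by at most $\beta_\tau$ at time $\tau$. The bound for lazy copies gives $\sum_\tau\beta_\tau\le C^{O(1)}\sum_\tau\Delta_\tau$.

*Offline profiles.* Let $S_\tau$ be the offline schedules, and let $X$ be their cost within the phase plus the volume of the updates within the phase. Let $\tilde v_r$ be the lazy copy of $v_r(S_\tau)$. Choose a profile $\sigma^*_\tau$ with values $\gamma((1+\varepsilon)^2\tilde v_r)$. It is acceptable by Lemmas 9 and 10.

Its $r$-th value changes only at a reset. If $\tilde v_r$ is reset, the change is at most twice the sum of the old and new values of $\tilde v_r$. Otherwise, the larger of the two grid values belongs to the grid at only one of the two times. It then comes from some $\tilde Z_I$ that was reset, and is at most $2CL$ times the old or new value of that $\tilde Z_I$. Hence
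$$\sum_\tau\bigl(\mathrm{dist}_{\tau-1}(\sigma^*_{\tau-1},\sigma^*_\tau)+\beta_\tau\bigr)\le C^{O(1)}X.\tag{5}$$

*Online profiles.* We use the work function algorithm for metrical task and service systems [3, 4], with a correction for the changing distances. Put $\omega_0=0$ and
$$\omega_\tau(\sigma)=\beta_\tau+\min_{\sigma'\text{ acceptable at }\tau}\bigl(\omega_{\tau-1}(\sigma')+\mathrm{dist}_\tau(\sigma',\sigma)\bigr).$$
Start at any acceptable $\sigma_0$. Let $\sigma_\tau$ attain the minimum for $\sigma=\sigma_{\tau-1}$.

The function $\omega_\tau$ is 1-Lipschitz for $\mathrm{dist}_\tau$. Together with the term $\beta_\tau$, this gives $\omega_\tau\ge\omega_{\tau-1}$. Therefore
$$\begin{aligned}\sum_\tau\mathrm{dist}_\tau(\sigma_{\tau-1},\sigma_\tau)&\le\sum_\tau\bigl(\omega_\tau(\sigma_{\tau-1})-\omega_{\tau-1}(\sigma_\tau)\bigr)\\
&=\sum_\tau(\omega_\tau-\omega_{\tau-1})(\sigma_{\tau-1})+\sum_\tau(\omega_\tau-\omega_{\tau-1})(\sigma_\tau)-\omega_T(\sigma_T)\\
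&\le2\sum_\sigma\omega_T(\sigma)\ \le\ 2K\bigl(\omega_T(\sigma^*_T)+W_0\bigr).\end{aligned}$$
By induction on $T$, the value $\omega_T(\sigma^*_T)$ is at most the left side of (5).

*Schedules.* We maintain a rounded schedule $z$ with $f(z)\le\pi_\tau(\sigma_\tau)$, which gives ratio $(1+O(\varepsilon))\alpha$. If $\mathrm{dist}_\tau(\sigma_{\tau-1},\sigma_\tau)=W_0$, we rebuild. Otherwise we use Lemma 11. By Lemma 4, the step is charged
$$O(C)\bigl(\Delta_\tau+\beta_\tau+\mathrm{dist}_\tau(\sigma_{\tau-1},\sigma_\tau)\bigr).$$
A phase is thus charged $KC^{O(1)}(X+W_0)$. Summing over the phases and rescaling $\varepsilon$ completes the proof. ∎

## 7 Inputs without departures

The lower bounds of Section 2 use departures. For norms, this cannot be avoided.

**Corollary 2.** *If jobs only arrive, every monotone symmetric norm has a robust PTAS with reassignment factor $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$, independent of the norm and of $m$.*

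*Proof.* By Theorem 4, it suffices to show $\mathrm{OFF}_{1+\varepsilon}=O(\varepsilon^{-1}\log(1/\varepsilon))\,U$. Scale the norm so that the all-ones vector has norm 1. Consider the period in which the total job size $V$ lies in $[2^i,2^{i+1})$. The optimum is non-decreasing and is at least $V/m$.

While the optimum is at most $2^{i+1}/(\varepsilon m)$, divide the period into $O(\varepsilon^{-1}\log(1/\varepsilon))$ pieces, in each of which it grows by at most a factor $1+\varepsilon$. Throughout a piece, use the restriction of an optimal schedule for its last instance.

For the rest of the period, build a list schedule and extend it greedily. Each load is at most $V/m$ plus the last job on the machine. The vector of last jobs has norm at most the optimum, since in any schedule $\mathrm{Top}_k$ is at least the total size of the $k$ largest jobs. So this schedule is $(1+\varepsilon)$-approximate.

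Reassignments occur only at the start of a piece, and each such start costs at most $2^{i+1}$. Summing over $i$ proves the claim. ∎

Two questions remain open. Theorem 4 finds a robust PTAS for a symmetric norm whenever one exists, but we have an explicit criterion only for ordered norms. We also do not know the best competitive ratio for $\ell_{\max}/\ell_{\min}$ under a constant reassignment factor.
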